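# Optimal exponents for estimating the perimeter of oriented varifolds with tangential contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of the perimeter of an oriented varifold from $N$ independent points with unit normals. Eto and Isobe obtained an algebraic rate, at best $N^{-1/9}$ for curves, when the branches of the interface do not meet tangentially and the sampling density is piecewise Hölder. Smooth components that merge, however, touch tangentially. We allow up to $k$ sheets to have a contact of any finite order $p$, assume only a lower bound on the density, and determine the minimax exponent in every dimension. It is the smallest of three exponents, which come from the orientations, the area element and the contacts. Our estimator counts nearly coincident sheets by means of rare groups of very close sample points. For piecewise $C^{1,1}$ curves with transversal or quadratic contacts and Lipschitz mean normal, its rate is $N^{-1/3}$ up to logarithms. A variant attains $N^{-1}$ up to logarithms when the perimeter is that of a set, also in the presence of a hidden boundary.

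## 1. Introduction

In this paper, we determine how fast the perimeter of an interface in $\mathbb R^d$ can be estimated from an oriented point cloud. The question comes from Eto & Isobe (2026), who compute the one-phase Mullins–Sekerka flow by representing the interface as an oriented varifold $V$. Coincident pieces with opposite normals form a hidden boundary, which the perimeter $P(V)$ does not count.

Write $m=d-1$. Their Theorem 4.1 and Corollary 4.2 assume that the support is piecewise $C^{1,\alpha}$, the mean normal piecewise $C^{0,\beta}$ and the sampling density piecewise $C^{0,\gamma}$. They bound the expected error of a kernel estimator by
$$
CN^{-\beta r_*/(d+\beta)},\qquad r_*=\frac{\alpha\wedge\gamma}{m+2(\alpha\wedge\gamma)}. \tag{1.1}
$$

One restriction of that result is that the branches must separate linearly in the distance to the singular set. This excludes two touching discs or ellipses. Moreover, no lower bound is given, and the errors in their experiments decay faster than (1.1).

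Related work treats parts of the problem separately. Boricaud & Buet (2025) estimate unoriented varifolds, Luo, Sun & Wang (2009) estimate integrals over a sampled manifold, and Aaron, Cholaquidis & Fraiman (2020) estimate surface areas. For the $L^1$ norm of a noisy function on a known domain, the rate is that of estimating the function itself, up to logarithms (Lepski, Nemirovski & Spokoiny, 1999; Han, Jiao & Mukherjee, 2020). Multi-manifold clustering assigns sample points to nearby or intersecting manifolds (Arias-Castro, Chen & Lerman, 2011; Chen & Li, 2026). We know of no earlier optimal rate for the perimeter under tangential contact.

Our main idea is that sheets can be counted without assigning most of the points to a sheet. Suppose that, at distance $r$ from the singular set, $k$ sheets are separated by gaps $r^p$. A point with its normal determines its own sheet to within $s^{1+\alpha}$ over a horizontal distance $s$. Hence $k$ points on different sheets, within horizontal distance about $s=r^{p/(1+\alpha)}$, prove that there are $k$ sheets and reveal their order. We call such a group a *stack*. A patch of size $r$ contains about $N^kr^ms^{m(k-1)}$ stacks. Setting this number equal to one suggests the last of the exponents
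$$
e_{\rm or}=\frac{\beta}{2\beta+m},\qquad e_{\rm ar}=\frac{2\alpha}{m},\qquad e_{\rm co}=\frac{k(1+\alpha)}{m\,(1+\alpha+(k-1)p)} . \tag{1.2}
$$

As our first contribution, we use stacks to construct an estimator with expected error at most
$$
C(\log N)^4N^{-e},\qquad e=\min\{e_{\rm or},e_{\rm ar},e_{\rm co}\}
$$
(Theorem 4.1). The density need only be bounded below. If every point of the interface is either fully visible or fully hidden, the exponent improves to $e^\circ=\min\{e_{\rm ar},e_{\rm co}\}$. We call this the pure case. For $d=2$ and $\alpha=\beta=\gamma=1$, the exponents are as follows.

| Contacts | Eto & Isobe | General case | Pure case |
|---|---|---|---|
| transversal | $1/9$ | $1/3$ | $1$ |
| two sheets, order $p\ge2$ | not covered | $\min\{1/3,\ 4/(p+2)\}$ | $4/(p+2)$ |

Stacks require the sampled orientations to be normal to the support, which Eto and Isobe do not formally assume. We therefore also show that their own estimator, under exactly their assumptions, attains the exponent $\min\{e_{\rm or},r_*\}$ (Proposition 3.5). This is at least $d+\beta$ times the exponent in (1.1).

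As our second contribution, we prove that no estimator improves on $e$ or $e^\circ$, for any $d,\alpha,\beta,k,p$ (Theorem 5.1). The main step constructs random systems of $k-1$ and of $k$ sheets that no $k-1$ sample points can tell apart. The factor $N^{o(1)}$ between the upper and lower bounds remains undetermined.

Section 2 recalls the perimeter functional, and Section 3 gives the assumptions and the estimator. Section 4 proves the upper bounds and Section 5 the lower bounds. Appendix A proves Proposition 3.5.

*Notation.* We fix a bounded domain $\Omega\subset\mathbb R^d$ with $d\ge2$. We write $B_r(x)$ for open balls in $\mathbb R^d$, $D_r$ for the open ball of radius $r$ about the origin of $\mathbb R^m$, and $[f]_\alpha$ for the Hölder seminorm. We put $J(y)=\sqrt{1+|y|^2}$ and $L=\log N$. Unless stated otherwise, $C,c>0$ depend only on $\Omega$ and on the parameters $\alpha,\beta,k,p,\Lambda$ introduced below.

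## 2. Oriented varifolds and their perimeter

We use the framework of Eto & Isobe (2026), which follows Hutchinson (1986).

**Definition 2.1** (Perimeter)**.** An oriented varifold is a finite non-negative Radon measure $V$ on $\Omega\times S^{d-1}$. Disintegrate it as $\kappa_x(dn)\,|\mu|(dx)$ with probability measures $\kappa_x$, and let $\bar n(x)=\int n\,d\kappa_x(n)$ be the mean normal. The current of $V$ is $\bar n|\mu|$, and its perimeter is
$$
P(V)=\int|\bar n|\,d|\mu| .
$$
For a continuous function $\phi$, we write $P(\phi)=\int\phi\,|\bar n|\,d|\mu|$.

**Definition 2.2** (Pure varifolds)**.** We call $V$ *pure* if $|\bar n|\in\{0,1\}$ holds $|\mu|$-almost everywhere.

*Remark 2.3.* Suppose that $|\mu|=\mathcal H^m\llcorner\Gamma$ and that the current is $-D\chi_E$ for a set $E$ of finite perimeter. Then $|\bar n|\,|\mu|=\mathcal H^m\llcorner\partial^*E$. Thus $V$ is pure, $P(V)=\operatorname{Per}(E;\Omega)$, and $\Gamma\setminus\partial^*E$ is the hidden boundary.

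## 3. Estimation of the perimeter near contacts

### 3.1. Geometric assumptions

Fix $\alpha,\beta\in(0,1]$, an integer $k\ge1$, and real numbers $p\ge1+\alpha$ and $\Lambda\ge1$. Put $\eta=1/(25k)$.

**Assumption 3.1** (Layered support)**.** The weight measure is $|\mu|=\mathcal H^m\llcorner\Gamma$ with $\Gamma\subset\Omega$ compact. There is a compact set $\Sigma$ such that $\Gamma\setminus\Sigma$ is a $C^1$ hypersurface and, with $d_\Sigma=\min\{\operatorname{dist}(\cdot,\Sigma),1\}$, the following hold.

(i) For $0<r\le1$, the set $\Sigma$ is covered by at most $\Lambda r^{1-m}$ balls of radius $r$, and $|\mu|(\{d_\Sigma\le r\})\le\Lambda r$.

(ii) Let $x\in\Gamma$ and $0<r\le d_\Sigma(x)/\Lambda$. Use orthonormal coordinates $(u,v)\in\mathbb R^m\times\mathbb R$ centred at $x$, with the $v$-axis normal to $\Gamma$. Then $\Gamma\cap(D_r\times(-r,r))$ is covered by the graphs of at most $k$ functions $g_1<g_2<\cdots$ on $D_r$. These graphs, called *sheets*, lie in $\Gamma\setminus\Sigma$ and satisfy
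$$
|\nabla g_l|\le\eta,\qquad[\nabla g_l]_\alpha\le\Lambda,\qquad g_{l+1}-g_l\ge r^p .
$$

**Assumption 3.2** (Orientations)**.** For almost every $x$, the measure $\kappa_x$ is carried by the two unit normals of $\Gamma$ at $x$. On each sheet, $\bar n=a_l\nu_l$ almost everywhere, where $\nu_l$ is the upward unit normal and $a_l\colon D_r\to[-1,1]$ satisfies $[a_l]_\beta\le\Lambda$.

The next lemma relates these assumptions to a decomposition into branches.

**Lemma 3.3** (Branches with contacts)**.** *Let $|\mu|=\mathcal H^m\llcorner\Gamma$, where $\Gamma\subset\Omega$ is a finite union of compact embedded $C^{1,\alpha}$ hypersurfaces $\Gamma_l$. Let their boundaries and pairwise intersections lie in a finite union $\Sigma$ of compact $C^1$ submanifolds of dimension $d-2$. Suppose that $\kappa_x$ is carried by the normals and that $\bar n$ is $C^{0,\beta}$ on each branch. Suppose also that there is $c>0$ such that, for all $x\in\Gamma_l\setminus\Sigma$ and $l'\ne l$,*
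$$
\operatorname{dist}(x,\Gamma_{l'})\ge c\,d_\Sigma(x)^p,\qquad B_{c\,d_\Sigma(x)}(x)\text{ meets at most }k\text{ branches}. \tag{3.1}
$$
*Then Assumptions 3.1 and 3.2 hold for all sufficiently large $\Lambda$.*

The separation condition of Eto & Isobe (2026, Assumption 3.4) is (3.1) with $k=1$. Two externally tangent discs satisfy (3.1) with $k=p=2$.

**Proof.** Here the constants depend on $V$ but not on $\Lambda$. The set $\Sigma$ is covered by $Cr^{1-m}$ balls of radius $r$, and each ball of radius $2r$ has mass at most $Cr^m$. This gives (i).

Let $x,r$ be as in (ii), and put $R=\sqrt\Lambda\,r\le d_\Sigma(x)/\sqrt\Lambda$. For large $\Lambda$, at most $k$ branches meet the cylinder. If one of them does so at $y$, then near $y$ it is a graph of slope at most $CR^\alpha$ over its whole tangent disc of radius $4R$.

Let $\vartheta$ be the angle between this disc and the tangent plane at $x$. Moving from $y$ by $\pm R$ in the steepest direction gives a curve on that branch whose ends have heights $\pm R\sin\vartheta+O(r+R^{1+\alpha})$. The branch through $x$ has heights $O(R^{1+\alpha})$, and distinct branches do not meet there. Hence
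$$
\sin\vartheta\le C(r/R+R^\alpha)\le C\Lambda^{-\alpha/2}.
$$
For large $\Lambda$, these branches are therefore graphs over $D_r$ with slope at most $\eta$ and bounded $[\nabla g_l]_\alpha$. Their gaps are at least $c(d_\Sigma(x)/2)^p\ge r^p$.

Finally, two upward normals $\nu,\nu'$ of a sheet satisfy $\nu\cdot\nu'\ge0$, so that $|a-a'|\le\sqrt2\,|a\nu-a'\nu'|$ for all real $a,a'$. This gives Assumption 3.2. ∎

### 3.2. Sampling model

**Assumption 3.4** (Samples)**.** The pairs $(X_i,U_i)_{i=1}^N$ are independent with law $\theta(x)\kappa_x(dn)|\mu|(dx)$, where $\theta\ge1/\Lambda$ is measurable and $\int\theta\,d|\mu|=1$.

We denote by $\mathcal C$ the class of pairs $(V,\theta)$ satisfying Assumptions 3.1, 3.2 and 3.4, and by $\mathcal C^\circ$ the subclass with $V$ pure.

Before constructing a new estimator, we record what the existing one achieves. Let $\widehat P_{\sigma,\delta,N}$ be the empirical visible perimeter of Eto and Isobe, recalled in Appendix A.

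**Proposition 3.5** (Rate of the visible perimeter)**.** *Under the assumptions of Theorem 4.1 of Eto & Isobe (2026), there is $C$ such that, for all sufficiently small $\sigma,\delta$ and all $N\ge2$,*
$$
\mathbb E|\widehat P_{\sigma,\delta,N}-P(V)|\le C\Big(\sigma^\beta+\frac1{\sqrt{N\sigma^m}}+\delta^{\alpha\wedge\gamma}+\frac1{\sqrt{N\delta^m}}\Big).
$$
*The choices $\sigma=N^{-1/(2\beta+m)}$ and $\delta=N^{-1/(2(\alpha\wedge\gamma)+m)}$ give the rate $N^{-e_{\rm or}}+N^{-r_*}$.*

### 3.3. Stacks and the estimator

We define the estimator for large $N$ and set it to zero for the finitely many remaining $N$. Put $\rho=N^{-e_{\rm co}}$. Since $p\ge1+\alpha$, we have $\rho\ge N^{-1/m}$. For $r\in[\rho,1]$, define
$$
s=\min\{r^{p/(1+\alpha)},N^{-1/m}\},\qquad t=t(r)=L^2N^{-k/m}s^{1-k}. \tag{3.2}
$$
The function $t$ is non-increasing, with $t(\rho)=L^2\rho$, $t(1)=L^2N^{-1/m}$ and $t(r/2)\le Ct(r)$.

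A *level* is a number $r=16\sqrt d\,2^{-j}$ with $j\in\mathbb N$ and $L^4\rho\le r\le1/(2\Lambda)$. At every level, $t\le L^2\rho\le r/L^2$. The *nodes* of this level are the points $z\in2^{-j}\mathbb Z^d$, and nodes of different levels are regarded as distinct. The hat functions
$$
\phi_z(x)=\prod_{i=1}^d(1-2^j|x_i-z_i|)_+
$$
of a level form a partition of unity, and $\phi_z$ vanishes outside $B_{r/16}(z)$. With $z'$ running over the next finer level,
$$
\phi_z=\sum_{z'}\phi_z(z')\,\phi_{z'} . \tag{3.3}
$$

For a node $z$ of level $r$, we estimate $P(\phi_z)$ in four steps.

(i) *Frame.* Take the sample point of least index in $B_{r/8}(z)$ as the origin and its normal line as the $v$-axis. Choose the axes as a fixed Borel function of this unoriented line. Write $X_i=(u_i,v_i)$.

(ii) *Slab.* Consider the heights $v_i$ of the sample points in $D_r\times(-r,r)$. Let $v_-\in[-r/2,-r/4]$ and $v_+\in[r/4,r/2]$ be the smallest maximizers of the distance to this set of heights. Keep the points in $D_r\times(v_-,v_+)$ whose $U_i$ is not horizontal.

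(iii) *Stacks.* For a kept point, let $A_i$ be the affine function whose graph passes through $X_i$ and is orthogonal to $U_i$. Write
$$
i\prec i'\quad\text{if}\quad v_{i'}>A_i(u_{i'})+\Lambda|u_{i'}-u_i|^{1+\alpha}.
$$
A *stack* of length $q$ is a sequence $i_1\prec\dots\prec i_q$. Let $\hat q$ be the largest $q\le k$ for which there is one. For each cube $Q\subset D_r$ of the grid of side $t$, select the lexicographically first stack $i(Q,1)\prec\dots\prec i(Q,\hat q)$ whose points all lie over $Q$.

(iv) *Sheets.* Let $\chi_Q$ be the hat function of mesh $t$ on $\mathbb R^m$ at the centre of $Q$. As in Whitney (1934), blend the tangent planes into
$$
\hat g_l=\sum_Q\chi_QA_{i(Q,l)} .
$$
Let $S_i$ be the sign of the vertical component of $U_i$. On $Q$, let $\hat a_l$ be the average of $S_{i(Q',l)}$ over the cubes $Q'$ whose centres lie within distance
$$
h=\tfrac r4\,(t/r)^{m/(2\beta+m)}
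$$
of the centre of $Q$. In the pure case, take $h=r/4$ instead and round the average to the nearest integer.

We set
$$
Y_z=\sum_{l=1}^{\hat q}\int_{D_{r/4}}\phi_z(u,\hat g_l(u))\,|\hat a_l(u)|\,\min\{J(\nabla\hat g_l(u)),2\}\,du ,
$$
and $Y_z=0$ if a selection in (i) or (iii) is impossible. In all cases, $0\le Y_z\le Cr^m$.

The estimate $Y_z$ is reliable only far from $\Sigma$, which is unknown. We therefore accept a correction from a coarser level only when it is small, in the spirit of Lepski, Mammen & Spokoiny (1997). Put $\zeta=\min\{1,2\alpha,me_{\rm or}\}$ in the general case and $\zeta=\min\{1,2\alpha\}$ in the pure case. For a node $z$ of a level $r$ other than the finest, let
$$
\Delta_z=Y_z-\sum_{z'}\phi_z(z')Y_{z'},\qquad\Theta_z=Lr^m(t/r)^\zeta .
$$

**Definition 3.6** (Stack estimator)**.** The estimator $\widehat P_N$ is the projection onto $[0,\Lambda]$ of
$$
\sum_{z\text{ finest}}Y_z+\sum_{z\text{ not finest}}\Delta_z\,\mathbf 1\{|\Delta_z|\le\Theta_z\}. \tag{3.4}
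$$
With the choices for the pure case, we denote it by $\widehat P_N^\circ$.

Only finitely many terms of (3.4) are non-zero. The estimator uses the parameters of the class, but no other information on $V$, $\Sigma$ or $\theta$.

## 4. Convergence of the stack estimator

Recall that $e=\min\{e_{\rm or},e_{\rm ar},e_{\rm co}\}$ and $e^\circ=\min\{e_{\rm ar},e_{\rm co}\}$.

**Theorem 4.1** (Perimeter estimation with contacts)**.** *There is $C>0$ such that, for every $N\ge2$,*
$$
\sup_{\mathcal C}\mathbb E|\widehat P_N-P(V)|\le C(\log N)^4N^{-e},\qquad
\sup_{\mathcal C^\circ}\mathbb E|\widehat P^\circ_N-P(V)|\le C(\log N)^4N^{-e^\circ}.
$$

**Corollary 4.2.** *Let $V$ be as in Lemma 3.3, let $\theta$ be bounded below by a positive constant, and take $\Lambda$ large enough. Suppose that $k=1$ (no tangential contact), or that $\alpha=1$ and $p=2$ (quadratic contacts). Then*
$$
\mathbb E|\widehat P_N-P(V)|\le C(\log N)^4\big(N^{-\beta/(2\beta+m)}+N^{-2\alpha/m}\big).
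$$
*If in addition the current of $V$ is $-D\chi_E$, then*
$$
\mathbb E|\widehat P^\circ_N-\operatorname{Per}(E;\Omega)|\le C(\log N)^4N^{-\min\{1,2\alpha\}/m}.
$$

Two lemmas prepare the proof. The first shows that stacks occur over every cube, and the second bounds the error of $Y_z$. We call a node of level $r$ *regular* if $d_\Sigma(z)\ge2\Lambda r$. Every $x\in B_{r/8}(z)$ then has $d_\Sigma(x)\ge\Lambda r$. We take $N$ large throughout and fix $c_0\in(0,1)$ with $2\Lambda(\sqrt m\,c_0)^{1+\alpha}<1$.

**Lemma 4.3** (Occurrence of stacks)**.** *With probability at least $1-N^{-2}$, the following hold at every level $r$.*

(a) *If $z$ is regular and $\phi_z$ does not vanish identically on $\Gamma$, then $B_{r/8}(z)$ contains a sample point.*

(b) *Let $d_\Sigma(X_i)\ge\Lambda r$, and use the frame at $X_i$. Every grid cube $Q\subset D_r$ contains a cube of side $c_0s$ over which every sheet carries a sample point.*

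**Proof.** In (a), choose $x\in\Gamma$ with $\phi_z(x)>0$. The sheet through $x$ gives $|\mu|(B_{r/16}(x))\ge cr^m$. Hence $B_{r/8}(z)$ contains no sample point with probability at most $\exp(-cNr^m)\le\exp(-cL^4)$. There are at most $CN^2$ such nodes.

For (b), condition on $X_i$. Outside an event of probability $\exp(-cN)$, the other positions can be coupled to contain a Poisson process of intensity $\frac N2\theta|\mu|$. Over a cube of side $c_0s$, the Poisson counts on the different sheets are independent, with means at least $cNs^m$. Since $Ns^m\le1$, they are all positive with probability at least $c(Ns^m)^k$.

By (3.2), $Q$ contains at least $c(t/s)^m=cL^{2m}(Ns^m)^{-k}$ disjoint cubes of this side. They all fail with probability at most $\exp(-cL^2)$. A union bound over $i$, the $O(L)$ levels and the $O(N)$ cubes finishes the proof. ∎

**Lemma 4.4** (Local error)**.** *With probability at least $1-2N^{-2}$, every regular node $z$ of every level $r$ satisfies*
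$$
|Y_z-P(\phi_z)|\le C\sqrt L\,r^m(t/r)^\zeta . \tag{4.1}
$$

**Proof.** We work on the event of Lemma 4.3. If $B_{r/8}(z)$ contains no sample point, then $Y_z=P(\phi_z)=0$. Otherwise Assumption 3.1(ii) applies in the frame of step (i).

*The slab.* Each sheet has oscillation at most $2\eta r$. The numbers within $2\eta r$ of a sample height thus form a set of length at most $6k\eta r<r/4$. Hence $v_-$ and $v_+$ are at distance greater than $2\eta r$ from all sample heights.

A sheet attaining the height $v_\pm$ would lie in the cylinder and carry a sample point with height within $2\eta r$ of $v_\pm$, which is impossible. Each sheet is therefore contained in the slab or disjoint from it. Renumber those in the slab as $g_1<\dots<g_q$. Since $\phi_z$ is supported within distance $3r/16$ of the origin,
$$
P(\phi_z)=\sum_{l=1}^q\int_{D_{r/4}}\phi_z(u,g_l(u))\,|a_l(u)|\,J(\nabla g_l(u))\,du. \tag{4.2}
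$$

*The stacks.* If $X_i$ lies on sheet $l$, then $A_i$ is the tangent function of $g_l$ at $u_i$, so that
$$
|A_i(u)-g_l(u)|\le\Lambda|u-u_i|^{1+\alpha},\qquad|\nabla A_i-\nabla g_l(u)|\le\Lambda|u-u_i|^\alpha. \tag{4.3}
$$
Thus $i\prec i'$ implies that $X_{i'}$ lies on a higher sheet. Conversely, if $X_{i'}$ lies on a higher sheet and $2\Lambda|u_{i'}-u_i|^{1+\alpha}<r^p$, then $i\prec i'$.

By Lemma 4.3(b) and the choice of $c_0$, there is a stack of length $q$ over every $Q$. No longer stack exists. Hence $\hat q=q$, and $X_{i(Q,l)}$ lies on sheet $l$.

*The orientations.* All selections depend only on the positions and the normal lines, and the latter are functions of the positions. Given the positions, the signs $S_{i(Q,l)}$ are therefore independent, with means $a_l(u_{i(Q,l)})$.

Each average used on $D_{r/4}$ has at least $c(h/t)^m$ terms, and there are at most $CLN^2$ different averages in total. By Hoeffding's inequality, with conditional probability at least $1-N^{-2}$, they are all within $C\sqrt{L(t/h)^m}$ of their means. In the general case, this gives
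$$
|\hat a_l-a_l|\le Ch^\beta+C\sqrt{L(t/h)^m}\le C\sqrt L\,(t/r)^{me_{\rm or}}\quad\text{on }D_{r/4}. \tag{4.4}
$$
In the pure case, the continuous function $a_l$ is a constant in $\{0,\pm1\}$. The deviation is at most $CL^{-1/2}$ because $t/r\le L^{-2}$, so rounding gives $\hat a_l=a_l$.

*The area element.* Fix $l$ and put $w=\hat g_l-g_l$. On $D_{r/2}$, we have $w=\sum_Q\chi_Q(A_{i(Q,l)}-g_l)$, and (4.3) gives
$$
|w|\le Ct^{1+\alpha},\qquad|\nabla w|\le Ct^\alpha .
$$
In particular, the truncation of $J$ at $2$ is inactive. Let $f(u)=\phi_z(u,g_l(u))|a_l(u)|$. Replacing $\phi_z(u,\hat g_l)|\hat a_l|$ by $f$ in $Y_z$ costs at most $Cr^m(t/r+\sup|\hat a_l-a_l|)$. By Taylor's formula, the remaining error is
$$
\int f\,\big(J(\nabla\hat g_l)-J(\nabla g_l)\big)=\int F\cdot\nabla w+O(r^mt^{2\alpha}),\qquad F=\frac{f\,\nabla g_l}{J(\nabla g_l)} .
$$

The field $F$ vanishes outside $D_{3r/16}$. Its oscillation on balls of radius $t$ is at most $\varpi=C(t/r+t^\alpha+t^\beta)$, where $t^\beta$ can be omitted in the pure case. Its mollification $F_t$ at scale $t$ satisfies $|F-F_t|\le\varpi$ and $|\operatorname{div}F_t|\le C\varpi/t$. Integration by parts gives
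$$
\Big|\int F\cdot\nabla w\Big|\le\int|F-F_t|\,|\nabla w|+\int|\operatorname{div}F_t|\,|w|\le Cr^m\varpi\,t^\alpha .
$$
Since $r\le1$ and $me_{\rm or}\le\beta$, these bounds together with (4.2) and (4.4) prove (4.1). ∎

**Proof of Theorem 4.1.** Both the estimator and $P(V)$ lie in $[0,\Lambda]$. It therefore suffices to bound the error of (3.4), for large $N$, on the event of Lemma 4.4.

Put $Y_z^*=Y_z$ at regular nodes and $Y_z^*=P(\phi_z)$ at the others. Define $\Delta_z^*$ from $Y^*$ as $\Delta_z$ was defined from $Y$. Then $Y^*$ satisfies (4.1) at every node, and (3.3) gives
$$
|\Delta_z^*|\le C\sqrt L\,r^m(t/r)^\zeta\le\Theta_z .
$$
Since $\sum_z\phi_z(z')=1$ on each level, the expression (3.4) formed with $Y^*$ telescopes to the sum of $Y_z^*$ over the coarsest level. That level has $r\ge1/(4\Lambda)$ and boundedly many contributing nodes. The sum thus differs from $P(V)$ by at most $CLr(t/r)^\zeta$, evaluated at this $r$.

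We now compare the two versions of (3.4). If $z$ is regular, so is every node $z'$ of the next finer level with $\phi_z(z')>0$. Hence only the terms of irregular nodes differ.

Irregular nodes of level $r$ lie within $2\Lambda r$ of $\Sigma$, so by Assumption 3.1(i) there are at most $Cr^{1-m}$ of them. At the finest level, they contribute at most
$$
Cr^{1-m}r^m+|\mu|(\{d_\Sigma\le3\Lambda r\})\le Cr\le CL^4\rho .
$$
At the other levels, each contributes at most $2\Theta_z$. The total error is therefore at most
$$
CL^4\rho+CL\sum_{\text{levels }r}r\,(t(r)/r)^\zeta .
$$

By (3.2), the function $r\mapsto r(t(r)/r)^\zeta$ is the maximum of two multiples of powers of $r$. On $[\rho,1]$, it is thus bounded by its values at the endpoints:
$$
r\,(t(r)/r)^\zeta\le L^2\max\{\rho,N^{-\zeta/m}\}.
$$
Since $e_{\rm co}\le1/m$, this maximum equals $N^{-e}$ in the general case and $N^{-e^\circ}$ in the pure case. There are $O(L)$ levels, and the theorem follows. ∎

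**Proof of Corollary 4.2.** In both cases $e_{\rm co}=1/m>e_{\rm or}$. Apply Lemma 3.3, Remark 2.3 and Theorem 4.1. ∎

## 5. Optimality of the exponents

Let $\mathcal R_N=\inf_{\widetilde P}\sup_{\mathcal C}\mathbb E|\widetilde P-P(V)|$, where the infimum is over all measurable functions of the sample. Define $\mathcal R_N^\circ$ in the same way with $\mathcal C^\circ$.

**Theorem 5.1** (Minimax exponents)**.** *There is $\Lambda_0$, depending only on $\Omega,\alpha,k$, such that for every $\Lambda\ge\Lambda_0$,*
$$
\mathcal R_N=N^{-e+o(1)},\qquad\mathcal R_N^\circ=N^{-e^\circ+o(1)}\qquad(N\to\infty).
$$
*If $d=2$, then moreover $\mathcal R_N\ge\mathcal R_N^\circ\ge cN^{-e_{\rm co}}$ for large $N$.*

We compare two priors with matching moments, following Lepski, Nemirovski & Spokoiny (1999) and Cai & Low (2011). Hiding an atom at zero in this way is familiar from support size estimation (Wu & Yang, 2019). The use of close pairs in a random design, and the splitting of the design into small clusters for the lower bound, appear in Shen, Gao, Witten & Han (2020).

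The difficulty here is that a sheet cannot be added or removed in a single small cell. We first construct systems of $k-1$ and $k$ sheets that admit the same small patterns. We then use the sampling density to equalize the frequencies of these patterns.

### 5.1. Random layers with matching moments

**Lemma 5.2** (Prescribed moments)**.** *Let $B$ be a non-empty finite set, $K\ge1$ an integer and $c>0$. For every sufficiently large $G$, there is a random vector $Z\in[1,G^{2K}]^B$ with finitely many values such that, for all $a\in\{0,\dots,K\}^B$,*
$$
\mathbb E\prod_{\tau\in B}Z_\tau^{a_\tau}=G^{|a|^2}y_a,\qquad y_a=\begin{cases}c&\text{if all }a_\tau\ge1,\\1&\text{otherwise.}\end{cases}
$$
*Here $|a|$ is the Euclidean norm.*

**Proof.** The matrix $(G^{-|a-b|^2})_{a,b}$ tends to the identity as $G\to\infty$. For large $G$, the system $\sum_bG^{-|a-b|^2}x_b=y_a$ therefore has a positive solution. Give the point $(G^{2b_\tau})_{\tau\in B}$ the mass $x_bG^{-|b|^2}$. This measure has the required moments, and the case $a=0$ shows that its total mass is one. ∎

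A *cell* is a unit cube of the lattice $\mathbb Z^m$. A *tile* is a cell together with a height in $\{0,\dots,k\}$ at each of its vertices. Given $q$ heights $y_1(j)<\dots<y_q(j)$ at every $j\in\mathbb Z^m$, the restrictions of $y_1,\dots,y_q$ to the cells form a set of tiles, which we call a *$q$-layer*.

A *weighted $q$-layer* is a family $(W_\tau)$ that is positive on the tiles of a $q$-layer and zero elsewhere. A random family has *range $R$* if its restrictions to sets of cells at mutual distances greater than $R$ are independent.

**Proposition 5.3** (Indistinguishable layers)**.** *Let $K\ge k$. There are $A,R<\infty$ and random weighted layers $W^\lambda$, $\lambda=0,\dots,2^K+1$, with the following properties.*

(i) *They have range $R$, and their non-zero weights take finitely many values in $[1,A]$.*

(ii) *$W^0$ is a weighted $(k-1)$-layer, and the others are weighted $k$-layers.*

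(iii) *For any tiles $\tau_1,\dots,\tau_q$ with $q\le K$, the moment $\mathbb E\prod_iW^\lambda_{\tau_i}$ is a polynomial in $\lambda$ of degree at most $2^K$. It is constant if $q<k$.*

**Proof.** *The layers.* For $\xi\in\{0,\dots,k\}$, let $H(\xi)=\{0,\dots,k\}\setminus\{\xi\}$. For $1\le l\le k$, let $H_l(\xi)$ be $H(\xi)$ without its $l$-th smallest element. Note that
$$
H_l(0)=\{1,\dots,k\}\setminus\{l\}=H_1(l). \tag{5.1}
$$

Take independent uniform variables $\xi(j)\in\{0,\dots,k\}$ and $l(j)\in\{1,\dots,k\}$ for $j\in\mathbb Z^m$. Call $j$ *deep* if $l(\cdot)$ is constant on the lattice points of $j+[-K,K]^m$. Put $\tilde\xi(j)=\xi(j)$ if $j$ is deep and $\tilde\xi(j)=0$ otherwise.

Let $\omega_1$ be the $k$-layer with heights $H(\xi(j))$, and $\omega_0$ the $(k-1)$-layer with heights $H_{l(j)}(\tilde\xi(j))$. Both are stationary and have some finite range $R_0$. For a finite set $T$ of tiles, put $F_i(T)=\mathbb P(T\subset\omega_i)$. We claim that
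$$
\begin{aligned}
F_1(T)>0&\ \Rightarrow\ F_0(T)>0&&\text{if }\#T<k,\\
F_0(T)>0&\ \Rightarrow\ F_1(T)>0&&\text{if }\#T\le K.
\end{aligned} \tag{5.2}
$$

For the first implication, fewer than $k$ tiles of $\omega_1$ miss one of its sheets, say the $l$-th. With positive probability, independently of $\xi$, all their vertices are deep with label $l$. These tiles then belong to $\omega_0$.

For the second, split $T\subset\omega_0$ into components by joining cells that share a vertex. The vertex set of a component has $\ell^\infty$-diameter at most $K$. If it contains a deep vertex, then the label is a constant $l$ on it, and the heights are $H_l(\tilde\xi(j))$. Otherwise the heights are $H_1(l(j))$, by (5.1). In both cases the component lies in $\omega_1$ for suitable values of $\xi$ on its vertices. Different components have disjoint vertex sets, which proves (5.2).

*The weights.* Call a non-empty set of tiles *connected* if it cannot be split into two non-empty parts whose cells are at distance greater than $R_0$. For $F_i(T)>0$, define positive numbers $c_i(B)$ recursively by
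$$
\prod_{\emptyset\ne B\subset T}c_i(B)=\frac1{F_i(T)} . \tag{5.3}
$$
Since $F_i$ is multiplicative over such splittings, induction on $\#B$ shows that $c_i(B)=1$ unless $B$ is connected. Put $c_i(B)=1$ when $F_i(B)=0$.

Let $\mathcal B$ be the family of connected sets of at most $K$ tiles. It is finite up to translations. For $B\in\mathcal B$, define
$$
c^0(B)=c_0(B),\qquad c^\lambda(B)=c_1(B)\,\lambda^{\mathbf 1\{F_0(B)=0\}}\quad(\lambda\ge1).
$$
These numbers take finitely many values, so one $G$ serves for all of them in Lemma 5.2. For each $\lambda$, let $Z^B$ be the vectors of that lemma with $c=c^\lambda(B)$, independent of each other and of the layers. Set
$$
W^\lambda_\tau=\mathbf 1\{\tau\in\omega_{\min\{\lambda,1\}}\}\prod_{B\in\mathcal B,\ B\ni\tau}Z^B_\tau .
$$
Properties (i) and (ii) follow.

*The moments.* Let $a_\tau$ be the multiplicity of $\tau$ among $\tau_1,\dots,\tau_q$, and let $T$ be the support of $a$. Put $G(a)=\prod_{B\in\mathcal B}\prod_{\tau\in B}G^{a_\tau^2}$. Let $b(T)\le2^K$ be the number of connected $B\subset T$ with $F_0(B)=0$. For $\lambda\ge1$, Lemma 5.2 and (5.3) give
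$$
\mathbb E\prod_iW^\lambda_{\tau_i}=G(a)\,\mathbf 1\{F_1(T)>0\}\,\lambda^{b(T)}. \tag{5.4}
$$

For $\lambda=0$, the moment is $G(a)\mathbf 1\{F_0(T)>0\}$. By multiplicativity, $F_0(T)>0$ if and only if $b(T)=0$, and then $F_1(T)>0$ by (5.2). Hence (5.4) also holds at $\lambda=0$, with $0^0=1$. Finally, if $q<k$ and $F_1(T)>0$, then $b(T)=0$ by (5.2). This proves (iii). ∎

### 5.2. Proof of Theorem 5.1

The upper bounds are given by Theorem 4.1. For the lower bounds, fix $\varepsilon\in(0,1/m)$. Constants may now depend on $\varepsilon$, but $\Lambda_0$ will not.

We use the following testing argument. Suppose that two priors give laws of the sample at total variation distance at most $1/2$. Suppose also that, for some number $y$, we have $P(V)\le y-\Delta$ under one prior and $P(V)\ge y+\Delta$ under the other, each with probability at least $7/8$. Comparing an estimator with $y$ gives a test whose two error probabilities sum to at least $1/2$. Hence the minimax risk is at least $\Delta/8$.

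For an integer $n\ge1$, let $\pi_n^{\rm even}$ and $\pi_n^{\rm odd}$ give mass $2^{-n}\binom{n+1}\lambda$ to the even and to the odd $\lambda\in\{0,\dots,n+1\}$, respectively. These probability measures agree on polynomials of degree at most $n$, whose finite differences of order $n+1$ vanish. Their masses at zero are $2^{-n}$ and $0$.

Choose coordinates and $r_\Omega>0$ with $\overline D\times[-r_\Omega,r_\Omega]\subset\Omega$, where $D=D_{r_\Omega}$. We call $\overline D\times\{-r_\Omega\}$ the *base*.

*The contact exponent: construction.* Suppose first that $m\ge2$. Take
$$
r=\rho N^{-\varepsilon},\qquad s=r^{p/(1+\alpha)},\qquad K\ge3k/\varepsilon .
$$
Place $M\asymp r^{1-m}$ closed discs of radius $r$ in $D$, with centres on a grid of spacing $4r$ in an $(m-1)$-dimensional plane. We call them *islands*. For each island independently, draw $\lambda$ from $\pi^{\rm even}_{2^K}$ under the first prior and from $\pi^{\rm odd}_{2^K}$ under the second. Then draw $W^\lambda$ from Proposition 5.3.

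Let $\varphi(u)=\prod_i\cos^2(\pi u_i/2)$ on $[-1,1]^m$, extended by zero. It is $C^{1,1}$, and its integer translates sum to one. For each height function $y_l$ of the layer, place over the island the graph of
$$
u\mapsto2s^{1+\alpha}\sum_{j\in\mathbb Z^m}y_l(j)\,\varphi(u/s-j).
$$
Each tile thereby corresponds to a fixed piece of surface over a cell of side $s$. Let $\Gamma$ be the union of these graphs and the base, all oriented upwards. Let $\Sigma$ be the union of their boundaries.

Assumption 3.1(i) holds at scales below $r$ because $Mr^{m-1}$ is bounded. It holds at larger scales because the islands lie along an $(m-1)$-plane.

The graphs have slopes $O(s^\alpha)$, bounded $C^{1,\alpha}$ norms and vertical gaps at least $2r^p$. A point $x$ on one of them has $d_\Sigma(x)\le2r$, and its horizontal distance to the edge of the island is at least $d_\Sigma(x)/2$. Passing to its tangent frame is a rotation by $O(s^\alpha)$, after which the gaps are still at least $r^p$. The base is at distance at least $r_\Omega$ from all graphs. Thus Assumption 3.1(ii) holds for large $N$, and Assumption 3.2 holds with $a_l=\pm1$. The required $\Lambda_0$ does not depend on $K$.

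To sample a point, first draw $u\in D$ with density proportional to $2kA$ on the islands and to $1$ elsewhere. Over an island, choose a tile $\tau$ above $u$ with probability $W^\lambda_\tau/(2kA)$. In all remaining cases choose the base. We call this choice the *mark*. The observed point and normal are a fixed function of $u$ and the mark.

For large $N$, the islands have total area at most $|D|/(2kA)$, and then $\theta\ge1/(4|D|)$. Both priors are therefore supported in $\mathcal C^\circ$.

*The contact exponent: comparison.* The horizontal positions have the same law under both priors, and we condition on them. In each island, join two sample points if their cells are within distance $Rs$. Call a resulting cluster *large* if it has at least $k$ points.

Given $\lambda$, the marks of different clusters are independent. The probability of given marks at $q$ points is a fixed linear combination of moments of $W^\lambda$ of order at most $q$. By Proposition 5.3, the marks of a cluster that is not large have a law independent of $\lambda$.

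Suppose that the large clusters of an island contain at most $K$ points in total. Then the law of all marks in that island is a polynomial in $\lambda$ of degree at most $2^K$, and so it is the same under both priors.

It remains to bound the probability that this supposition fails. The definition of $\rho$ and the inequality $p\ge1+\alpha$ give
$$
N^kr^ms^{m(k-1)}\le N^{-\varepsilon},\qquad Ns^m\le N^{-\varepsilon}.
$$
For fixed $q\ge k$, the expected number of connected sets of $q$ sample points in an island is therefore at most
$$
CN^qr^ms^{m(q-1)}\le CN^{-\varepsilon(1+q-k)}\le CN^{-\varepsilon q/k}. \tag{5.5}
$$

If the large clusters contain more than $K$ points, we can extract disjoint connected sets, each of size at least $k$, with total size in $(K,K+k]$. To do so, add clusters one at a time and trim the last. The bounds (5.5) multiply over disjoint sets of indices, so this event has probability at most $CN^{-\varepsilon K/k}\le CN^{-3}$. Since $M\le CN^2$, the total variation distance between the two laws tends to zero.

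Let $f_0$ be the fraction of islands with $\lambda=0$. Then
$$
P(V)=|D|+M|D_r|\,\big(k-f_0+O(s^{2\alpha})\big).
$$
Under the first prior $f_0\to2^{-2^K}$ in probability, and under the second $f_0=0$. Since $M|D_r|\asymp r$, the testing argument gives $\mathcal R_N^\circ\ge cN^{-e_{\rm co}-\varepsilon}$.

If $m=1$, take $K=k$ and a single island with $r=c_1\rho$, and compare $\lambda=0$ with $\lambda=1$. A large cluster occurs with probability at most $CN^krs^{k-1}\le Cc_1$, which is below $1/2$ for small $c_1$. The perimeters differ by $(1+o(1))|D_r|$. Hence $\mathcal R_N^\circ\ge cN^{-e_{\rm co}}$.

*The area exponent.* Take $s^m=N^{-1-\varepsilon}$ and $K\ge2/\varepsilon$. Over each cell of side $s$, with centre $u_0$, choose independently either the flat tile or the bump $s^{1+\alpha}\varphi(2(u-u_0)/s)$. The bump has probability $1/3$ under the first prior and $2/3$ under the second.

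Give the chosen tile an independent weight from Lemma 5.2, with $\#B=1$ and with $c$ the reciprocal of the probability of that tile. Give the other tile weight zero. Under both priors, $\mathbb EW_\tau^q=G^{q^2}$ for $1\le q\le K$, and mixed moments of the two tiles over one cell vanish.

Use this single sheet over one island, and sample as before with $A=G^{2K}$. Choose the radius of the island fixed and so small that its area is at most $|D|/(2kA)$. As above, these configurations lie in $\mathcal C^\circ$.

The conditional laws of the marks agree unless some cell contains more than $K$ points. This has probability at most $CN(Ns^m)^K\to0$. Each bump adds the same area, of order $s^{m+2\alpha}$, and the cells meeting the edge of the island form a vanishing fraction. By the law of large numbers, the perimeters are separated by $cs^{2\alpha}$. Hence $\mathcal R_N^\circ\ge cN^{-e_{\rm ar}-2\varepsilon}$.

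*The orientation exponent.* Let $\Gamma$ be the base, with uniform density, and take $h^{2\beta+m}=N^{-1-\varepsilon}$ and $K\ge6/\varepsilon$. Choose $M\asymp h^{-m}$ functions $b_j(u)=(h-|u-u^j|)_+^\beta$ with disjoint supports in $D$. Let the sign $S$ of the orientation have conditional mean
$$
a=\sum_jy_jb_j,\qquad y_j=(\lambda_j-1)/K ,
$$
where the $\lambda_j$ are independent with law $\pi_K^{\rm even}$ or $\pi_K^{\rm odd}$. Then $[a]_\beta\le2$, so these configurations lie in $\mathcal C$.

Since $|y_j|=y_j+\frac2K\mathbf 1\{\lambda_j=0\}$, the means of $|y_j|$ differ under the two priors. By the law of large numbers, the perimeters are separated by $ch^\beta$.

Given the positions, the signs in different supports are independent. In the $j$-th support, their density with respect to uniform signs is the prior mean of $\prod_i(1+y_jb_j(X_i)S_i)$. In the difference $E_j$ of the two densities, all terms of degree at most $K$ cancel. The products of uniform signs are orthonormal, so averaging over such signs and over the positions gives
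$$
\mathbb EE_j^2\le4\sum_{q>K}\binom Nq\big(\mathbb E\,b_j(X_1)^2\big)^q\le4\sum_{q>K}(CN^{-\varepsilon})^q\le CN^{-6}.
$$
The total variation distance is at most $CMN^{-3}\to0$. Hence $\mathcal R_N\ge cN^{-e_{\rm or}-\varepsilon}$.

Since $\mathcal R_N\ge\mathcal R_N^\circ$ and $\varepsilon$ is arbitrarily small, the theorem follows. ∎

*Remark 5.4* (Scope of the lower bounds). The last construction uses a fixed flat disc and a constant density. Thus $e_{\rm or}$ cannot be improved under the assumptions of Eto and Isobe either, and Proposition 3.5 has the optimal exponent when $\beta\le\alpha\wedge\gamma$. The first two constructions use discontinuous densities and sheets with boundary. We do not claim that $e_{\rm ar}$ and $e_{\rm co}$ remain optimal when the density is Hölder or the current is required to be that of a set.

## Appendix A. Proof of Proposition 3.5

Here constants may depend on $V$, $\theta$, the kernel and the truncation level of the weights. The kernel $\psi\ge0$ is bounded, compactly supported and bounded below by a positive constant on a ball $B_{r_0}(0)$. The weights $w_i\in[0,C]$ are truncated reciprocals of a density estimate with bandwidth $\delta$, and they depend only on the positions. With $\mu_N=\frac1N\sum_iw_i\delta_{X_i}$, the estimator is
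$$
\widehat P_{\sigma,\delta,N}=\int\Big|\sum_j\pi_j(x)U_j\Big|\,d\mu_N(x),\qquad\pi_j(x)=\frac{w_j\psi((x-X_j)/\sigma)}{\sum_iw_i\psi((x-X_i)/\sigma)} .
$$

We use three results of Eto & Isobe (2026), valid for small $\sigma$ and $\delta$.

1. Their Lemma B.2 and the Lipschitz continuity of the truncated reciprocal give $\mathbb E|w_1-1/\theta(X_1)|\le C(\delta^{\alpha\wedge\gamma}+(N\delta^m)^{-1/2})$. Their further term $(N\delta^m)^{-1}$ can be dropped because the left side is bounded.
2. By their Lemma 4.3, there is a deterministic set $\Gamma'$ with $|\mu|(\Gamma')\le C\sigma$ such that $|\sum_j\pi_j(x)\bar n(X_j)-\bar n(x)|\le C\sigma^\beta$ for $\mu_N$-almost every $x\notin\Gamma'$.
3. By their Lemma 3.6, $|\mu|$ is Ahlfors regular. Hence $\Gamma$ has a partition into at most $C\sigma^{-m}$ Borel sets $\Gamma^{(l)}$ of diameter less than $r_0\sigma$.

The variables $|\bar n(X_i)|/\theta(X_i)$ are bounded and independent, with mean $P(V)$. The first result therefore gives
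$$
\mathbb E\Big|\int|\bar n|\,d\mu_N-P(V)\Big|\le C\big(\delta^{\alpha\wedge\gamma}+(N\delta^m)^{-1/2}\big). \tag{A.1}
$$

Next,
$$
\sum_j\pi_j(x)^2\le\max_j\pi_j(x)\le\frac{C}{N\mu_N(B_{r_0\sigma}(x))}.
$$
Given the positions, the vectors $U_j-\bar n(X_j)$ are independent, centred and bounded. With the second result, we obtain
$$
\mathbb E\Big[\Big|\widehat P_{\sigma,\delta,N}-\int|\bar n|\,d\mu_N\Big|\ \Big|\ X_1,\dots,X_N\Big]\le C\sigma^\beta+\mu_N(\Gamma')+\frac C{\sqrt N}\int\frac{d\mu_N(x)}{\sqrt{\mu_N(B_{r_0\sigma}(x))}} .
$$

By the third result and the Cauchy–Schwarz inequality, the last integral is at most $\sum_l\mu_N(\Gamma^{(l)})^{1/2}\le C\sigma^{-m/2}$. Since $\theta$ is bounded above under their assumptions, $\mathbb E\mu_N(\Gamma')\le C\sigma\le C\sigma^\beta$. Taking expectations and adding (A.1) proves the proposition. ∎
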